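\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proj}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof of an extension of Chevet's theorem]{A short proof of the Gu\'edon--Souli extension of a theorem of Chevet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gu\'edon and Souli extended an inequality of Chevet, for centered Gaussian vectors with ordered increments, to a class of smooth substitutes for the maximum. We give a short proof of their theorem under the same hypotheses. Kirszbraun's lemma reduces it to a classical Gaussian comparison for vectors whose variances are ordered as well. The argument also gives an $L^p$ version, $1<p<\infty$, for the same class of functions.
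\end{abstract}

\maketitle

\section{Introduction}

The expected maximum of a centered Gaussian vector is a nondecreasing function of the $L^2$ distances between its coordinates. The second moment of the maximum is not, but Chevet \cite{Chevet} found that monotonicity is restored if one first subtracts from the maximum its best linear approximation. Gu\'edon and Souli \cite{GS} recently proved such an inequality for a class of smooth functions that contains the log-sum-exp functions. In this note we derive their theorem from two classical lemmas, one geometric and one Gaussian, each of which is proved below in a few lines. The best linear approximation is never computed, and for this reason the argument is not tied to the exponent $2$.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\one=(1,\dots,1)\in\R^n$ and $s_+=\max(s,0)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega,\mathbb P)$. To a centered Gaussian vector $X$ in $\R^n$, possibly degenerate, we attach its covariance matrix $\Sigma_X$, the distances $\dd_X(i,j)=\|X_i-X_j\|_2$, and the linear span $H_X\subset L^2$ of its coordinates. By $\dd_X\le\dd_Y$ we mean that $\dd_X(i,j)\le\dd_Y(i,j)$ for every pair $i,j$. For a closed subspace $H$ of $L^2$, $\proj_H$ is the orthogonal projection onto $H$.

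A function $g$ on $\R^n$ has \emph{moderate growth} if $g(x)e^{-a|x|^2}\to0$ as $|x|\to\infty$, for every $a>0$. We call $g$ \emph{regular} if it is $C^2$ and all of $g$, $\partial_ig$, $\partial^2_{ij}g$ have moderate growth.

\subsection{Main results and organization of the paper}
Let $X,Y$ be centered Gaussian vectors with $\dd_X\le\dd_Y$. The inequality of Sudakov and Fernique \cite{Sudakov,Fernique}, which grew out of Slepian's lemma \cite{Slepian}, says that $\E\max_iX_i\le\E\max_iY_i$. Chevet's theorem \cite{Chevet}, which we quote from \cite[Theorem 1.2]{GS}, is its quadratic counterpart:
\begin{equation}\label{eq:chevet}
\big\|\proj_{H_X^\perp}(\max_iX_i)\big\|_2\le\big\|\proj_{H_Y^\perp}(\max_iY_i)\big\|_2 .
\end{equation}
Our purpose is to prove the following extension.

\begin{theorem}[{\cite[Theorem 1.3]{GS}}]\label{thm:main}
Let $\lambda\in\R$ and let $f:\R^n\to\R$ be a regular function such that, everywhere on $\R^n$,
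\begin{enumerate}[\rm(a)]
\item $f(x+u\one)=f(x)+u$ for every $u\in\R$;
\item $\partial_if\ge0$ for every $i$;
\item $\partial^2_{ij}f\le0$ whenever $i\ne j$;
\item $f(x)\ge\max_ix_i$;
\item $\partial_if\,\partial_jf+\lambda\,\partial^2_{ij}f\le0$ whenever $i\ne j$.
\end{enumerate}
If $X,Y$ are centered Gaussian vectors in $\R^n$ with $\dd_X\le\dd_Y$, then
\[
\E\Big[\big(\proj_{H_X^\perp}(f(X))+\lambda\big)^2\Big]\le
\E\Big[\big(\proj_{H_Y^\perp}(f(Y))+\lambda\big)^2\Big].
\]
\end{theorem}

The proof in \cite{GS} starts from an explicit formula for the projection. It then differentiates the projected functional along a path from $X$ to $Y$, on which both the subspace and the coefficients of the projection vary. Degenerate vectors are reached by approximation.

We dispose of the projections at the outset. Given $\eta\in H_Y$, Kirszbraun's lemma \cite{Kirszbraun} provides a convex combination $\xi$ of the $X_i$ that is at least as close to each $X_i$ as $\eta$ is to $Y_i$. The vectors $X-\xi\one$ and $Y-\eta\one$ then have ordered variances as well as ordered increments. For such vectors, the classical comparison lemma applies to a smoothing of the fixed function $f_+^2+2\lambda f$, and the theorem follows.

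Apart from \cite{GS}, the closest earlier work is that of Vitale \cite[Section~3]{Vitale}. He compares nondecreasing convex functions of the maxima under the \emph{assumption} that variances and increments are both ordered. Our contribution is the observation that Kirszbraun's lemma supplies this extra assumption in Chevet's setting.

Since $\eta$ is arbitrary, the method also compares best approximations in other norms. Note that, by (c), condition (e) persists when $\lambda$ increases, so it can always be met with $\lambda>0$.

\begin{theorem}\label{thm:p}
Let $f,\lambda,X,Y$ be as in Theorem \ref{thm:main}, with $\lambda>0$, and let $1<p<\infty$. Then
\[
\inf_{\xi\in H_X}\|f(X)+(p-1)\lambda-\xi\|_p\le
\inf_{\eta\in H_Y}\|f(Y)+(p-1)\lambda-\eta\|_p .
\]
\end{theorem}

\begin{corollary}\label{cor:max}
If $X,Y$ are centered Gaussian vectors in $\R^n$ with $\dd_X\le\dd_Y$, then for $\mu\in[0,\infty)^n$ and $1<p<\infty$,
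\[
\inf_{\xi\in H_X}\big\|\max_i(X_i+\mu_i)-\xi\big\|_p\le
\inf_{\eta\in H_Y}\big\|\max_i(Y_i+\mu_i)-\eta\big\|_p .
\]
\end{corollary}

The case $p=2$ of the corollary is in \cite[Corollary 1.4]{GS} and contains \eqref{eq:chevet}. Section \ref{sec:main} gives the complete proof of Theorem \ref{thm:main}. The two $L^p$ statements are proved in Section \ref{sec:p}.

\section{The comparison theorem via Kirszbraun's lemma}\label{sec:main}

\subsection{The choice of an origin}
The first lemma is the one-point case of Kirszbraun's extension theorem \cite{Kirszbraun}. Both the statement and the extremal argument are classical; see \cite{Minty} for the history, including the refinement that the new point lies in the convex hull.

\begin{lemma}\label{lem:K}
Let $x_1,\dots,x_n$ and $y,y_1,\dots,y_n$ be points of a real Hilbert space, with $\|x_i-x_j\|\le\|y_i-y_j\|$ for all $i,j$. Then some $x\in\conv\{x_1,\dots,x_n\}$ satisfies $\|x_i-x\|\le\|y_i-y\|$ for all $i$.
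\end{lemma}

\begin{proof}
Translate the $y_i$ and $y$ so that $y=0$. For a probability vector $\theta\in\R^n$, put $x_\theta=\sum_i\theta_ix_i$ and
\begin{align*}
Q(\theta)&=\sum_i\theta_i\big(\|x_i\|^2-\|y_i\|^2\big)-\|x_\theta\|^2\\
&=\frac12\sum_{i,j}\theta_i\theta_j\big(\|x_i-x_j\|^2-\|y_i-y_j\|^2\big)-\Big\|\sum_i\theta_iy_i\Big\|^2 .
\end{align*}
The second expression shows that $Q\le0$ and that $Q$ is unchanged by a common translation of the $x_i$. Let $\theta$ maximize $Q$, set $x=x_\theta$, and translate the $x_i$ so that $x=0$. If $e_k$ is the $k$th basis vector of $\R^n$, the right derivative of $s\mapsto Q((1-s)\theta+se_k)$ at $0$ is nonpositive. By the first expression it equals $\|x_k\|^2-\|y_k\|^2-Q(\theta)$. Hence $\|x_k\|^2-\|y_k\|^2\le Q(\theta)\le0$.
\end{proof}

\subsection{The classical comparison lemma}
The second lemma is a standard form of the argument of Slepian and Kahane \cite{Slepian,Kahane}; compare \cite{Chatterjee} and \cite[Section 3]{Vitale}. It rests on Gaussian integration by parts: if $W$ is a centered Gaussian vector and $g$ is $C^1$, with $g$ and its gradient of moderate growth, then
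\begin{equation}\label{eq:ibp}
\E[W_ig(W)]=\sum_j\E[W_iW_j]\,\E[\partial_jg(W)].
\end{equation}
This holds for degenerate $W$ too, as one sees by writing $W$ as a linear image of a standard Gaussian vector.

\begin{lemma}\label{lem:G}
Let $U,V$ be centered Gaussian vectors in $\R^n$ with $\dd_U\le\dd_V$ and $\E U_i^2\le\E V_i^2$ for all $i$. Let $F$ be a regular function with
\[
\partial^2_{ij}F\le0\quad(i\ne j),\qquad\sum_{j}\partial^2_{ij}F\ge0\quad(i\in[n]).
\]
Then $\E F(U)\le\E F(V)$.
\end{lemma}

\begin{proof}
We may take $U$ and $V$ independent. Set $D=\Sigma_V-\Sigma_U$ and $Z_t=\sqrt{1-t}\,U+\sqrt t\,V$. Since $|Z_t|^2\le|U|^2+|V|^2$ and $F$ is regular, dominated convergence shows that $\E F(Z_t)$ is continuous on $[0,1]$ and can be differentiated under the expectation on $(0,1)$. Write $A_{ij}=\E\,\partial^2_{ij}F(Z_t)$. By \eqref{eq:ibp} for $W=(U,V)$,
\begin{align*}
2\,\frac{\dd}{\dd t}\E F(Z_t)
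&=\sum_i\E\Big[\Big(\frac{V_i}{\sqrt t}-\frac{U_i}{\sqrt{1-t}}\Big)\partial_iF(Z_t)\Big]
=\sum_{i,j}D_{ij}A_{ij}\\
&=\sum_iD_{ii}\sum_jA_{ij}-\sum_{i<j}(D_{ii}+D_{jj}-2D_{ij})A_{ij}.
\end{align*}
This is nonnegative by the assumptions on $F$, because $D_{ii}\ge0$ and $D_{ii}+D_{jj}-2D_{ij}=\dd_V(i,j)^2-\dd_U(i,j)^2\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:proof}
Fix $\eta\in H_Y$. Lemma \ref{lem:K}, applied in $L^2$, gives $\xi\in\conv\{X_1,\dots,X_n\}$ with $\|X_i-\xi\|_2\le\|Y_i-\eta\|_2$ for all $i$. The centered Gaussian vectors
\[
U=X-\xi\one,\qquad V=Y-\eta\one
\]
have the same increments as $X$ and $Y$, so they satisfy the hypotheses of Lemma \ref{lem:G}. Since $\xi\le\max_iX_i$, conditions (a) and (d) give
\begin{equation}\label{eq:UV}
f(U)=f(X)-\xi\ge0,\qquad f(V)=f(Y)-\eta .
\end{equation}

For $\eps>0$ let $q_\eps(s)=\frac1\eps\int_{s-\eps}^sr_+^2\,\dd r$. This function is $C^2$, tends to $s_+^2$ as $\eps\to0$, and satisfies
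\[
0\le q_\eps(s)\le s_+^2,\qquad0\le q_\eps'(s)\le2s_+,\qquad0\le q_\eps''(s)\le2 .
\]
Thus $F=q_\eps(f)+2\lambda f$ is regular, and
\[
\partial^2_{ij}F=q_\eps''(f)\,\partial_if\,\partial_jf+\big(q_\eps'(f)+2\lambda\big)\,\partial^2_{ij}f .
\]
For $i\ne j$, this is at most $2(\partial_if\,\partial_jf+\lambda\,\partial^2_{ij}f)$ by (b) and (c), hence nonpositive by (e). Differentiating (a) gives $\sum_j\partial_jf=1$ and $\sum_j\partial^2_{ij}f=0$, so that $\sum_j\partial^2_{ij}F=q_\eps''(f)\,\partial_if\ge0$. We apply Lemma~\ref{lem:G} and let $\eps\to0$. By dominated convergence,
\[
\E\big[f(U)_+^2+2\lambda f(U)\big]\le\E\big[f(V)_+^2+2\lambda f(V)\big].
\]
Now $f(U)_+^2=f(U)^2$ by \eqref{eq:UV}, while $f(V)_+^2\le f(V)^2$. Adding $\lambda^2$ to both sides, we obtain
\[
\|f(X)-\xi+\lambda\|_2\le\|f(Y)-\eta+\lambda\|_2 .
\]
For $\eta=\proj_{H_Y}(f(Y))$, the right side is $\|\proj_{H_Y^\perp}(f(Y))+\lambda\|_2$. The left side is at least $\|\proj_{H_X^\perp}(f(X))+\lambda\|_2$, because $\proj_{H_X^\perp}$ is a contraction that annihilates $\xi$ and fixes the constants.\qed

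\begin{remark}
The positive part is what makes Lemma \ref{lem:G} applicable. For the basic example $f_\beta(x)=\frac1\beta\log\sum_ke^{\beta x_k}$, with $\beta>0$ and $\lambda=1/\beta$, one has
\begin{equation}\label{eq:lse}
\partial_if_\beta(x)=\frac{e^{\beta x_i}}{\sum_ke^{\beta x_k}},\qquad
\partial^2_{ij}f_\beta=-\beta\,\partial_if_\beta\,\partial_jf_\beta\quad(i\ne j).
\end{equation}
The mixed derivatives of $(f_\beta+\lambda)^2$ are therefore $-2\beta f_\beta\,\partial_if_\beta\,\partial_jf_\beta$, which has the wrong sign where $f_\beta<0$. The positivity in \eqref{eq:UV} lets us modify the square in that region. The same consequence of (d) is used in \cite{GS}, with the projection in place of $\xi$.
\end{remark}

\section{Proof of Theorem \ref{thm:p} and of its corollary}\label{sec:p}

\begin{proof}[Proof of Theorem \ref{thm:p}]
Fix $\eta\in H_Y$ and take $\xi,U,V$ as in Section \ref{sub:proof}. Put $c=(p-1)\lambda>0$ and
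\[
h(s)=\begin{cases}(s+c)^p&\text{if }s\ge0,\\ c^p+pc^{p-1}s&\text{if }s<0.\end{cases}
\]
A convex function lies above its tangents, so $h(s)\le|s+c|^p$ on $\R$. The function $h$ is $C^1$ and piecewise $C^2$, and $h'\ge\lambda h''\ge0$ away from $0$. Indeed $h''=0$ for $s<0$, and $h'(s)-\lambda h''(s)=ps(s+c)^{p-2}$ for $s>0$.

The averages $h_\eps(s)=\frac1\eps\int_{s-\eps}^sh(r)\,\dd r$, $0<\eps\le1$, are then $C^2$ and satisfy $h_\eps'\ge\lambda h_\eps''\ge0$ everywhere. They and their first two derivatives have polynomial growth, uniformly in $\eps$. So $F=h_\eps(f)$ is regular, $\sum_j\partial^2_{ij}F=h_\eps''(f)\,\partial_if\ge0$, and for $i\ne j$
\[
\partial^2_{ij}F=h_\eps''(f)\big(\partial_if\,\partial_jf+\lambda\,\partial^2_{ij}f\big)+\big(h_\eps'(f)-\lambda h_\eps''(f)\big)\partial^2_{ij}f\le0 .
\]
Apply Lemma \ref{lem:G}, let $\eps\to0$ and use \eqref{eq:UV}:
\[
\E|f(X)+c-\xi|^p=\E h(f(U))\le\E h(f(V))\le\E|f(Y)+c-\eta|^p .
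\]
As $\xi\in H_X$ and $\eta\in H_Y$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:max}]
As in \cite{GS}, take $f(x)=f_\beta(x+\mu)$ and $\lambda=1/\beta$. This function is regular and satisfies (a). Conditions (b), (c) and (e) follow from \eqref{eq:lse}. Moreover
\[
0\le f(x)-\max_i(x_i+\mu_i)\le\frac{\log n}{\beta},
\]
which gives (d) because every $\mu_i$ is nonnegative. The same bound shows that each side of the inequality in Theorem \ref{thm:p} is within $(\log n+p-1)/\beta$ of the corresponding side in the corollary. It remains to let $\beta\to\infty$.
\end{proof}

\end{document}
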